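# Random projections for quadratic programs: the worst-case dimension and a trace bound

Claude

*Autonomous unpublished manuscript*

**Abstract** A random projection restricts a quadratic program with $m$ linear inequalities to a random subspace. We ask how large this subspace must be for a prescribed loss in optimal value. Suppose that an optimum and the centre of a feasible ball of radius $r$ have norm at most $R$. We give an explicit dimension, depending on $m$ and on the $k$ negative eigenvalues of the quadratic form $Q$, at which a Gaussian projection succeeds on any given instance, convex or not. Up to lower order terms and a factor $(1-3r/R)^2$, no data-independent projection does better in the worst case. This converse assumes $m\ge3$, $r<R/3$, at least $m+k$ variables, and a prescribed loss no larger than the given bound on the loss at the centre. For Gaussian projections to dimension $d\ge\mathcal C\varepsilon^{-2}\ln(16m/\delta)$, with constraints relaxed by $R\varepsilon$, we also bound the loss by $12R^2\max(0,-\operatorname{tr}Q)/d$ with probability $1-\delta$. This replaces the Frobenius norm bound of D'Ambrosio, Liberti, Poirion and Vu, which we show to be false in general.

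**Keywords** quadratic programming · large-scale optimization · random subspaces · phase transition · statistical dimension

## 1 Introduction

This paper determines how many variables a Random Projection (RP) must keep, in the worst case, to approximate a Quadratic Program (QP) of the form

$$\mathsf P\equiv\max_x\{f(x)=x^\top Qx+c^\top x\mid Ax\le b\}.\tag{1}$$

Here $Q$ is a symmetric $n\times n$ matrix, possibly indefinite, and $A$ has $m\ge1$ rows. Vector norms are Euclidean, $v(\cdot)$ denotes an optimal value, and $a_+=\max(a,0)$. We work under the following assumptions.

1. The rows $A_i$ of $A$ have unit norm.
2. There is an optimum $x^*$ with $\|x^*\|\le R$, where $R>0$.
3. The feasible set contains a ball of radius $r>0$ whose centre $x_0$ has norm at most $R$.

Assumption 3 is only used in statements that involve $r$. In those statements, $\Gamma>0$ is any number with

$$\Gamma\ge f(x^*)-f(x_0)+\big((x^*-x_0)^\top Q(x^*-x_0)\big)_+ .$$

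The feasible set may be unbounded. We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $-Q$, and $k$ for the number of positive ones.

D'Ambrosio, Liberti, Poirion and Vu [5] studied a projected problem $\mathsf{RP}$ with $d$ variables, and a version $\mathsf{RP}_\varepsilon$ whose constraints are relaxed by $R\varepsilon$. They assume that the whole feasible set lies in a ball of radius $R$. For $d$ of order $\varepsilon^{-2}\ln((m+\operatorname{rank}Q)/\delta)$, their main theorem states that

$$v(\mathsf P)\le v(\mathsf{RP}_\varepsilon)+3R^2\varepsilon\|Q\|_F+R\varepsilon\|c\|\tag{2}$$

with probability $1-\delta$. From this they derive a bound for $\mathsf{RP}$ when $\varepsilon<r/R$. We improve on these statements in three ways.

First, we give an explicit critical dimension above which a Gaussian RP achieves a prescribed loss (Thm. 1). In particular, for $d\ge64$ and with probability at least $1-e^{-d/32}$,

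$$0\le v(\mathsf P)-v(\mathsf{RP})\le\frac{R\Gamma}{r}\sqrt{\frac{8(\ln(8m/d))_+}{d}}+\frac{4R^2}{d}\sum_{j>d/8}(\lambda_j)_+,\tag{3}$$

provided that the square root is at most $r/R$.

Second, we show that the critical dimension is the true worst-case threshold, among all data-independent distributions of projections (Thm. 2). This requires $m\ge3$ and $n\ge m+k$ and, for $\mathsf{RP}$, also $r<R/3$ and a prescribed loss of at most $\Gamma$. The two bounds differ by lower order terms and by a factor $(1-\varepsilon)^2$ for $\mathsf{RP}_\varepsilon$, or $(1-3r/R)^2$ for $\mathsf{RP}$.

Third, we show that positive and negative curvature cancel (Thm. 3). For Gaussian RPs with $d\ge\mathcal C\varepsilon^{-2}\ln(16m/\delta)$, the entire error in Eq. (2) can be replaced by $12R^2(-\operatorname{tr}Q)_+/d$. It therefore vanishes whenever $\operatorname{tr}Q\ge0$.

Eq. (2) itself fails for $Q=-I$ (Sect. 4.3). The lemma behind it is reused by Fuji, Poirion and Takeda [7], who exploit the role of $\operatorname{tr}Q$ to convexify the projected problem. The best valid form of Eq. (2) that we know from the literature follows from the proof of [16, Lemma 2.1]. Its error is

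$$R^2\big(2\varepsilon\|Q\|_F+\varepsilon^2\|Q\|_*\big)+R\varepsilon\|c\|,\tag{4}$$

where $\|\cdot\|_*$ is the nuclear norm. Thm. 3 removes both terms of order $\varepsilon$ and reduces the third.

The closest recent work concerns the case $Q=0$, which is dual to the constraint aggregation of [17]. Dey and Xu [6] extend aggregation to convex programs and prove upper bounds by generic chaining. Vu, Liberti, Poirion, Roland and Takeda [15] bound the loss from both sides for linear programs with nearly low-rank $A$, and locate a transition on a specific family. Lacotte and Pilanci [12] give upper and lower bounds for random subspaces in regularized convex problems. We know of no earlier worst-case threshold for Eq. (1).

Several of our tools are borrowed. Intersections of random subspaces with cones are governed by the results of Gordon [9] and Amelunxen et al. [1], which were applied to near-optimal sets in [3,13]. We combine the constraints by a recent inequality of Courtade [4]. Restoring feasibility by moving towards an interior point comes from [5,16]. The two rates in Eq. (3) have precedents in the Garnaev–Gluskin theorem [8] and in the spectral tail bounds of [10,11].

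Sect. 2 defines the projected problems and the critical dimension. Sect. 3 collects the properties of random subspaces that we need. Sect. 4 proves the three theorems and compares them with earlier bounds.

## 2 The projected problem

### 2.1 Restriction to a random subspace

Unless stated otherwise, $P\in\mathbb R^{d\times n}$ has independent $N(0,1/d)$ entries. Let $L$ be its row space. Substituting $x=P^\top u$ in Eq. (1) gives a QP in $u\in\mathbb R^d$ with data $PQP^\top$, $Pc$, $AP^\top$, $b$. In terms of $x$, the relaxed projected problem is

$$\mathsf{RP}_\varepsilon\equiv\sup\{f(x)\mid x\in L,\ Ax\le b+R\varepsilon\mathbf 1\},$$

and $\mathsf{RP}=\mathsf{RP}_0$. Infeasible problems have value $-\infty$. A point $P^\top u$ retrieved from $\mathsf{RP}$ is feasible in $\mathsf P$, so $v(\mathsf{RP})\le v(\mathsf P)$.

We call $x\in L$ an *$(\varepsilon,\eta)$-substitute* for $y\in\mathbb R^n$ if

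$$A(x-y)\le\varepsilon\|y\|\mathbf 1\quad\text{and}\quad f(x)\ge f(y)-\eta\|y\|^2.$$

The analysis in [5] tests the single candidate $P^\top Py$. Our gains come from using the rest of $L$.

**Proposition 1** *(a) If $x^*$ has an $(\varepsilon,\eta)$-substitute, then $v(\mathsf P)\le v(\mathsf{RP}_\varepsilon)+\eta R^2$.*

*(b) Let $\theta\in[0,1]$. If $y_\theta=(1-\theta)x^*+\theta x_0$ has a $(\theta r/R,\eta)$-substitute, then $v(\mathsf P)\le v(\mathsf{RP})+\theta\Gamma+\eta R^2$.*

*Proof* Part (a) is immediate. For (b), we have $\|y_\theta\|\le R$ and $Ay_\theta\le b-\theta r\mathbf 1$, so the substitute is feasible in $\mathsf{RP}$. Moreover,

$$f(y_\theta)=(1-\theta)f(x^*)+\theta f(x_0)-\theta(1-\theta)(x^*-x_0)^\top Q(x^*-x_0)\ge f(x^*)-\theta\Gamma.\qquad\square$$

### 2.2 The critical dimension

Let $\gamma\sim N(0,1)$. The cost of one inequality with slack $\tau\ge0$ will be

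$$\varphi(\tau)=\min\{\mathbb E(\gamma-Y)^2\mid \mathbb EY=0,\ Y\le\tau\},$$

where $Y$ ranges over random variables defined jointly with $\gamma$. This function is nonincreasing, and $\varphi(0)=1$.

For $\tau>0$, let $\beta$ solve $\mathbb E\min(\gamma+\beta,\tau)=0$. The variable $Y_\tau=\min(\gamma+\beta,\tau)$ minimizes $(\gamma-y)^2-2\beta y$ pointwise over $y\le\tau$. Hence it is optimal, $\varphi(\tau)=\operatorname{Var}\big[(\gamma+\beta-\tau)_+\big]$, and

$$\mathbb E(\gamma-Y)^2-2\beta\,\mathbb EY\ge\varphi(\tau)\quad\text{for every square integrable }Y\le\tau.\tag{5}$$

We also have

$$\operatorname{Prob}[\gamma\ge\tau+1]\le\varphi(\tau)\le\mathbb E(|\gamma|-\tau)_+^2\le e^{-\tau^2/2}.\tag{6}$$

The first inequality uses $Y\le\tau$, the second clips $\gamma$ to $[-\tau,\tau]$, and the third uses $(u+\tau)^2\ge u^2+\tau^2$ for $u\ge0$ in the Gaussian integral.

The cost of the curvature will be

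$$H(s)=\sup_{\mu\ge0}\Big(\sum_{j\le k}\frac{\mu\lambda_j}{1+\mu\lambda_j}-\mu s\Big),\qquad s\ge0.$$

This function is nonnegative and nonincreasing, and $H(0)=k$. For $\varepsilon,\eta,E\ge0$ we define the *critical dimensions*

$$D(\varepsilon,\eta)=\inf_{t\ge0}\big(t^2+m\varphi(\varepsilon t)+H(\eta t^2)\big),\tag{7}$$

$$D^*(E)=\inf_{0\le\theta\le\min(1,E/\Gamma)}D\Big(\frac{\theta r}R,\frac{E-\theta\Gamma}{R^2}\Big).\tag{8}$$

## 3 Basic properties of random subspaces

Let $g$ denote a standard Gaussian vector of the ambient Euclidean space. For a nonempty closed convex set $K$, let $\Pi_K$ be the metric projection onto $K$. Following [4], we call

$$\operatorname{cd}(K)=\mathbb E\operatorname{dist}(g,K)^2$$

the *Gaussian codimension* of $K$. It is additive over Cartesian products and decreases when $K$ grows.

Lemma 1 shows that this quantity decides whether $L$ meets a cone. Lemmata 2–4 are used to estimate it. Lemma 5 constructs vectors of $L$ with a large component in a chosen direction.

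We use the following standard facts [2]. If $F$ is 1-Lipschitz, then $\operatorname{Var}F(g)\le1$ and $\operatorname{Prob}[F(g)\le\mathbb EF(g)-u]\le e^{-u^2/2}$ for $u\ge0$. If, in addition, $0$ is a median of $F(g)$, then Gaussian isoperimetry gives $\operatorname{Prob}[|F(g)|>u]\le\operatorname{Prob}[|\gamma|>u]$.

From now on, $\delta\in(0,1)$ and $\zeta=\sqrt{2\ln(1/\delta)}$. The first lemma is known in essence [1,9]. We include a proof to fix the constants.

**Lemma 1** *Let $C\ne\mathbb R^n$ be a closed convex cone.*

*(a) If $d\ge1+(\sqrt{\operatorname{cd}(C)}+\zeta)^2$, then $L$ meets the relative interior of $C$ with probability at least $1-\delta$.*

*(b) If $\operatorname{cd}(C)\ge1+(\sqrt d+\zeta)^2$, then $L\cap C=\{0\}$ with probability at least $1-\delta$.*

*Proof* Write $w(U)=\mathbb E\max_{u\in U}u^\top g$. Gordon's inequality [9] states that, for compact subsets $U,V$ of unit spheres and a standard Gaussian matrix $G$,

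$$\mathbb E\min_{u\in U}\max_{v\in V}u^\top Gv\ge w(V)-w(U).$$

The min-max is a 1-Lipschitz function of $G$. We take $G=\sqrt dP$ or its transpose.

Let $T$ be the set of unit vectors in the polar cone of $C$. Since $\operatorname{dist}(z,C)=(\max_{q\in T}q^\top z)_+$, the variance bound gives $w(T)^2\le\operatorname{cd}(C)\le w(T)^2+1$. Likewise, $\sqrt{d-1}\le w(S^{d-1})\le\sqrt d$.

In case (a), $\min_{q\in T}\|Gq\|$ has mean at least $\zeta$, so it is positive with probability at least $1-\delta$. If $L$ missed the relative interior of $C$, separation would give some $q\in T$ orthogonal to $L$, and then $Gq=0$.

In case (b), $\min_{\|u\|=1}\max_{q\in T}u^\top Gq$ has mean at least $\zeta$, so it is positive with probability at least $1-\delta$. In that event no vector $G^\top u$ with $u\ne0$ lies in $C$. $\square$

**Lemma 2** *Let $\Delta\ge0$ be continuously differentiable with $\|\nabla\Delta\|^2\le4\Delta$. Let $X$ be continuous, and let $M$ be a median of $X(g)$. If $\Delta$ vanishes on $\{X=M\}$, then $\mathbb E\Delta(g)\le1$.*

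*Proof* For every $a>0$ the gradient of $\sqrt{\Delta+a}$ has norm at most 1, so $\sqrt\Delta$ is 1-Lipschitz. So is $F=\operatorname{sgn}(X-M)\sqrt\Delta$, because a segment joining points of opposite signs contains a zero of $\Delta$. Since $0$ is a median of $F(g)$, we get $\mathbb EF(g)^2\le\mathbb E\gamma^2=1$. $\square$

Let $N\succeq0$ be a matrix with nonzero eigenvalues $\lambda_1,\dots,\lambda_k$, and put $\mathcal E_s=\{\xi\mid\xi^\top N\xi\le s\}$.

For $m\ge3$, let $V=\{w\in\mathbb R^{m-1}\mid\sum_iw_i=0\}$. Let $a_1,\dots,a_{m-1}$ be the normalized projections of the coordinate vectors onto $V$; they sum to zero. For $\tau\ge0$, put $\Sigma_\tau=\{w\in V\mid a_i^\top w\le\tau\ \forall i\}$. This is a regular simplex of inradius $\tau$.

Part (a) of the next lemma plays the role of the error estimate in [1, Thm. 4.3].

**Lemma 3** *(a) Every nonempty closed convex set $K\subseteq\mathbb R\times\mathbb R^{n-1}$ has a nonempty slice $K_t=\{z\mid(t,z)\in K\}$ with $\operatorname{cd}(K)\ge t^2+\operatorname{cd}(K_t)$.*

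*(b) $H(s)\le\operatorname{cd}(\mathcal E_s)\le H(s)+1$.*

*(c) In the space $V$, $\operatorname{cd}(\Sigma_\tau)\ge m\varphi(\tau)-2$.*

*Proof* (a) Let $X(z)$ be the first coordinate of $\Pi_Kz$, and let $t$ be a median of $X(g)$. By continuity $X$ takes the value $t$, so $K'=\{t\}\times K_t$ is nonempty. Put $\Delta=\operatorname{dist}(\cdot,K')^2-\operatorname{dist}(\cdot,K)^2$. Then $\nabla\Delta=2(\Pi_K-\Pi_{K'})$.

Since $K'\subseteq K$, the obtuse angle property of $\Pi_K$ gives $\Delta(z)\ge\|\Pi_Kz-\Pi_{K'}z\|^2$. Moreover, $\Delta=0$ on $\{X=t\}$. By Lemma 2,

$$\operatorname{cd}(K)\ge\operatorname{cd}(K')-1=t^2+\operatorname{cd}(K_t).$$

(b) For $\mu\ge0$ let

$$F_\mu(z)=\min_\xi\big(\|z-\xi\|^2+\mu(\xi^\top N\xi-s)\big).$$

The minimizer is $\xi_\mu=(I+\mu N)^{-1}z$, and $\mathbb EF_\mu(g)$ is the expression maximized in the definition of $H(s)$. Put $\Delta=\operatorname{dist}(\cdot,\mathcal E_s)^2-F_\mu$. Evaluating the strongly convex minimand at $\Pi_{\mathcal E_s}z$ gives

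$$\Delta(z)\ge\|\xi_\mu-\Pi_{\mathcal E_s}z\|^2=\tfrac14\|\nabla\Delta(z)\|^2.$$

In particular $\Delta\ge0$, which proves the lower bound.

The upper bound is clear if $s=0$ or $N=0$. Otherwise let $X_\mu(z)=\xi_\mu^\top N\xi_\mu$. The median of $X_\mu(g)$ is unique, is continuous in $\mu$, and tends to 0 as $\mu\to\infty$. If it is at most $s$ at $\mu=0$, choose $\mu=0$. If not, choose $\mu$ so that it equals $s$.

Wherever $X_\mu$ equals its median, we then have $\xi_\mu\in\mathcal E_s$ and $\mu(X_\mu-s)=0$, so $\Delta=0$. Lemma 2 yields $\operatorname{cd}(\mathcal E_s)\le\mathbb EF_\mu(g)+1\le H(s)+1$.

(c) For $\tau=0$ both sides equal $m-2$. For $\tau>0$, take $g$ in $\mathbb R^{m-1}$ and let $Y=\Pi_{\Sigma_\tau}g$. The coordinates of $Y$ are at most $\tau$ and sum to zero. Summing Eq. (5) over them gives $\mathbb E\|g-Y\|^2\ge(m-1)\varphi(\tau)$. Passing from $\mathbb R^{m-1}$ to $V$ subtracts 1, and $\varphi\le1$. $\square$

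The next lemma is an immediate consequence of Courtade's theorem. It is used for Thm. 1, but not for Thms. 2 and 3.

**Lemma 4** *Let $K_1,\dots,K_p$ be closed convex sets. For each $i$, let $Y_i$ be a square integrable random vector with values in $K_i$ and mean zero, defined jointly with $g$. Then $\operatorname{cd}(\bigcap_iK_i)\le\sum_i\mathbb E\|g-Y_i\|^2$.*

*Proof* Let $\gamma_n$ be the law of $g$, and let $W_2$ be the quadratic Wasserstein distance. By [4, Thm. 3], for centred probability measures $\mu_i$ with finite second moments there is a probability measure $\omega$ with the following two properties:

- $\int\psi\,d\omega\le\int\psi\,d\mu_i$ for every $i$ and every convex $\psi$;
- $W_2^2(\omega,\gamma_n)\le\sum_iW_2^2(\mu_i,\gamma_n)$.

Let $\mu_i$ be the law of $Y_i$. The choice $\psi=\operatorname{dist}(\cdot,K_i)$ shows that $\omega$ is supported in $\bigcap_iK_i$. Hence $\operatorname{cd}(\bigcap_iK_i)\le W_2^2(\omega,\gamma_n)\le\sum_i\mathbb E\|g-Y_i\|^2$. $\square$

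The last lemma is a standard Gaussian decomposition, variants of which appear in [6,15].

**Lemma 5** *Let $W$ be a subspace of codimension at most $j$, and let $q\in W$ be a unit vector. The span of $J+j$ independent standard Gaussian vectors of $\mathbb R^n$ contains a random vector $\chi q+g'$. Here $\chi\ge0$, $\chi^2$ is chi-squared with $J$ degrees of freedom, and $g'$ is an independent standard Gaussian vector of $W\cap q^\perp$.*

*Proof* Using only the components in $W^\perp$, choose $J$ orthonormal coefficient vectors that annihilate those components. The resulting combinations are independent standard Gaussian vectors of $W$. Let them be the rows of $G$. Then $G^\top Gq/\|Gq\|$ has the stated form with $\chi=\|Gq\|$, because $Gq$ is independent of the restriction of $G$ to $W\cap q^\perp$. $\square$

## 4 Approximate optimality

We first show that the critical dimensions suffice. The idea is to place a family of substitutes on a convex cone, whose Gaussian codimension we bound one constraint at a time.

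**Theorem 1** *Let $\varepsilon,\eta,E\ge0$, and let $P$ be Gaussian.*

*(a) Under Assumptions 1–2, if $d\ge1+\big(\sqrt{D(\varepsilon,\eta)+3}+\zeta\big)^2$, then with probability at least $1-\delta$*

$$v(\mathsf{RP})\le v(\mathsf P)\le v(\mathsf{RP}_\varepsilon)+\eta R^2.$$

*(b) Under Assumptions 1–3, if $d\ge1+\big(\sqrt{D^*(E)+3}+\zeta\big)^2$, then with probability at least $1-\delta$*

$$v(\mathsf{RP})\le v(\mathsf P)\le v(\mathsf{RP})+E.$$

*Proof* We claim that, under the condition on $d$ in (a), any fixed $y$ has an $(\varepsilon,\eta)$-substitute with probability at least $1-\delta$. This is trivial for $y=0$. Otherwise let $e=y/\|y\|$ and $p=\nabla f(y)$. Let $N$ be the positive semidefinite part of $-Q$, so that $Q\succeq-N$. For $t\ge0$ put

$$K(t)=\{\xi\mid e^\top\xi=p^\top\xi=0,\ A\xi\le\varepsilon t\mathbf 1,\ \xi^\top N\xi\le\eta t^2\}.$$

The set $C=\{te+\xi\mid t\ge0,\ \xi\in K(t)\}$ is a closed convex cone. It contains $e$, so $t>0$ on its relative interior.

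We apply Lemma 4 to the sets whose intersection is $K(t)$.

- For the subspace $\{e,p\}^\perp$, we take the orthogonal projection of $g$. The cost is at most 2.
- For the $i$-th half-space, we replace the component of $g$ along $A_i$ by the optimal variable in the definition of $\varphi(\varepsilon t)$. The cost is $\varphi(\varepsilon t)$.
- For $\mathcal E_{\eta t^2}$, we take the metric projection of $g$, which has mean zero by symmetry. By Lemma 3(b), the cost is at most $H(\eta t^2)+1$.

Since $K(t)\subseteq e^\perp$, it follows that

$$\operatorname{cd}(C)\le\operatorname{cd}(te+K(t))=t^2+\operatorname{cd}(K(t))\le t^2+m\varphi(\varepsilon t)+H(\eta t^2)+3.$$

Thus $\operatorname{cd}(C)\le D(\varepsilon,\eta)+3$. By Lemma 1(a), with probability at least $1-\delta$ the subspace $L$ contains a point of $C$ with $t>0$. After scaling, this point is $x=y+\xi$ with $\xi\in K(\|y\|)$. Then $A\xi\le\varepsilon\|y\|\mathbf 1$ and

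$$f(x)=f(y)+p^\top\xi+\xi^\top Q\xi\ge f(y)-\eta\|y\|^2,$$

which proves the claim.

Part (a) now follows from Prop. 1(a). For (b), apply the claim and Prop. 1(b) along a minimizing sequence of values of $\theta$ in Eq. (8). The event in (b) does not depend on $\theta$, and along this sequence its probability is bounded below by $1-\delta-o(1)$. $\square$

Let $T_h=\sum_{j>h}(\lambda_j)_+$.

**Corollary 1** *Let $d\ge64$ and $\varepsilon_d=\sqrt{8(\ln(8m/d))_+/d}$. Under Assumptions 1–2, with probability at least $1-e^{-d/32}$,*

$$v(\mathsf P)\le v(\mathsf{RP}_{\varepsilon_d})+\frac{4R^2}{d}T_{\lfloor d/8\rfloor}.$$

*If Assumption 3 also holds and $\varepsilon_d\le r/R$, then Eq. (3) holds with the same probability.*

*Proof* Take $h=\lfloor d/8\rfloor$, $t^2=d/4$ and $\eta=4T_h/d$. By Eq. (6), $m\varphi(\varepsilon_dt)\le d/8$. The sum in the definition of $H$ is at most $h+\mu T_h$, so $H(\eta t^2)\le h$. Hence $D(\varepsilon_d,\eta)\le d/2$.

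For $d\ge64$ we have $\sqrt{d-1}-\sqrt{d/2+3}\ge\sqrt d/4$. Now apply Thm. 1 with $\zeta=\sqrt d/4$, using $\theta=\varepsilon_dR/r$ and $E=\theta\Gamma+\eta R^2$ in part (b). $\square$

The proof of Thm. 1 allows two extensions. First, suppose that all rows of $A$ lie within distance $\kappa>0$ of a $j$-dimensional subspace, as in the nearly low-rank setting of [15]. Requiring $\xi$ to be orthogonal to that subspace lets us replace $m\varphi(\varepsilon t)$ in Eq. (7) by $j+m\varphi(\varepsilon t/\kappa)$.

Second, suppose that $\sqrt dP$ has independent isotropic rows of sub-gaussian norm at most $K$, as for the sparse RPs of [5]. By [14, Thm. 9.4.7], $\ker P$ misses a given set $T$ of unit vectors with probability at least $1-\delta$ once $d\ge\mathcal CK^4(w(T)^2+\ln(2/\delta))$, where $\mathcal C$ is universal. Using this in Lemma 1(a) gives Thm. 1 for $d\ge\mathcal CK^4(D+3+\ln(2/\delta))$, where $D$ is the relevant critical dimension.

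### 4.1 Convex QPs: a matching lower bound

We now show that convex instances already require the critical dimension, whatever the distribution of $P$.

**Theorem 2** *Fix $m\ge3$, $R>0$, numbers $\lambda_1\ge\dots\ge\lambda_k>0$ and $n\ge m+k$. Fix any probability distribution for the $d\times n$ matrix $P$.*

*(a) Let $\varepsilon\in[0,1)$ and $\eta\ge0$ satisfy*

$$(\sqrt d+\zeta)^2+3\le(1-\varepsilon)^2D(\varepsilon,\eta).$$

*Then some instance satisfying Assumptions 1–2 has $v(\mathsf P)>v(\mathsf{RP}_\varepsilon)+\eta R^2$ with probability at least $1-\delta$.*

*(b) Let $0<r<R/3$, $\Gamma>0$ and $0\le E\le\Gamma$ satisfy*

$$(\sqrt d+\zeta)^2+3\le(1-3r/R)^2D^*(E).$$

*Then some instance satisfying Assumptions 1–3 with these parameters has $v(\mathsf P)>v(\mathsf{RP})+E$ with probability at least $1-\delta$.*

*In both cases the instance has $m$ constraints, and $-Q\succeq0$ has nonzero eigenvalues $\lambda_1,\dots,\lambda_k$.*

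*Proof* We first take $P$ Gaussian. Write $x=(t,s,w,z)\in\mathbb R\times\mathbb R\times V\times\mathbb R^{n-m}$, and let $N=\operatorname{diag}(\lambda_1,\dots,\lambda_k,0,\dots,0)$ act on $z$.

A feasible QP that is bounded above attains its supremum. It therefore suffices to enclose the near-optimal points, all of which will be nonzero, in a cone to which Lemma 1(b) applies.

(a) Maximize $-z^\top Nz$ subject to $t\ge R$ and $a_i^\top w\le0$ for $i\le m-1$. The point $(R,0,0,0)$ is optimal, with value 0. Put $\sigma=1-\varepsilon$. A point that satisfies the relaxed constraints has $t\ge\sigma R$. If its value is at least $-\eta R^2$, it lies in the closed convex cone

$$C=\{x\mid t\ge0,\ w\in\Sigma_{\varepsilon t/\sigma},\ z^\top Nz\le\eta t^2/\sigma^2\}.$$

By the three parts of Lemma 3, for some $t=\sigma t'\ge0$,

$$\operatorname{cd}(C)\ge\sigma^2t'^2+m\varphi(\varepsilon t')-2+H(\eta t'^2)\ge\sigma^2D(\varepsilon,\eta)-2.$$

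Hence Lemma 1(b) applies.

(b) Put $\rho=r/R$, $t_0=R-2r$, $s_0=R\sqrt\rho$ and $\sigma=1-3\rho$. Consider

$$\max\Big\{-\frac{\Gamma s}{s_0}-z^\top Nz\ \Big|\ t\ge t_0,\ \ \sqrt{1-\rho}\,a_i^\top w\le\sqrt\rho\,s\ \ (i\le m-1)\Big\}.$$

The rows have unit norm. Summing the last $m-1$ constraints gives $s\ge0$, so $x^*=(t_0,0,0,0)$ is optimal, with value 0. The point $x_0=(R-r,s_0,0,0)$ has norm at most $R$, slack $r$ in every constraint, and value $-\Gamma$. Since $Q(x^*-x_0)=0$, the instance has the required parameters.

Let $C$ be defined by

$$t\ge0,\qquad\sqrt{1-\rho}\,a_i^\top w\le\sqrt\rho\,s\ \ (i\le m-1),\qquad\frac{\Gamma s}{s_0}\le\frac{Et}{t_0},\qquad z^\top Nz\le\frac t{t_0}\Big(\frac{Et}{t_0}-\frac{\Gamma s}{s_0}\Big).$$

These are linear and rotated second-order cone constraints, so $C$ is a closed convex cone. It contains every feasible point of value at least $-E$, because $t/t_0\ge1$ at such points.

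Applying Lemma 3(a) twice, we obtain a nonempty slice $C_{t,s}$ with $\operatorname{cd}(C)\ge t^2+\operatorname{cd}(C_{t,s})$. As the slice is nonempty, $s=\theta s_0t/t_0$ for some $\theta\in[0,E/\Gamma]$. Put $t'=t/\sigma$. Since $t_0\ge t_0\sqrt{1-\rho}\ge\sigma R$, we have

$$C_{t,s}\subseteq\Sigma_{\theta\rho t'}\times\mathcal E_{(E-\theta\Gamma)t'^2/R^2}.$$

Lemma 3(b)–(c) now gives $\operatorname{cd}(C)\ge\sigma^2D^*(E)-2$, and Lemma 1(b) applies again.

Finally, let $P$ have an arbitrary distribution. Both critical dimensions are at most $m+k$ (take $t=0$ in Eq. (7)), so $d<n$. Enlarge the row space of $P$ to dimension $d$ if necessary, which can only increase the projected values. Rotate the instance by an independent Haar orthogonal matrix.

In the coordinates of the rotated instance the subspace is uniformly distributed, as in the Gaussian case. The failure probability, averaged over rotations, is thus at least $1-\delta$. Hence it is at least $1-\delta$ for some fixed rotation. $\square$

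Under the restrictions of Thm. 2(b), and for $\delta<1/2$, let $d_{\min}$ be the least dimension at which some distribution of $P$ achieves loss at most $E$ with probability $1-\delta$ on each instance with the given parameters. Thms. 1 and 2 give

$$(1-3r/R)^2D^*-O\big(\zeta\sqrt{D^*}+\zeta^2\big)\le d_{\min}\le D^*+O\big(\zeta\sqrt{D^*}+\zeta^2\big),\qquad D^*=D^*(E).$$

For fixed $\delta$, it follows that $d_{\min}/D^*\to1$ as $r/R\to0$ and $D^*\to\infty$. In this regime Gaussian RPs are asymptotically optimal among all data-independent projections.

The two contributions to $D$ can be seen separately. If $k=0$, then $D=\varepsilon^{-2}\inf_\tau(\tau^2+m\varepsilon^2\varphi(\tau))$. Eq. (6) gives $\ln\varphi(\tau)\sim-\tau^2/2$, so

$$D=(2+o(1))\,\varepsilon^{-2}\ln(m\varepsilon^2)\qquad\text{as }m\varepsilon^2\to\infty.$$

If $h\ge1$ and $T_h>0$, the choice $\mu=1/\lambda_h$ shows that $H(s)\ge h/2$ for $s\le T_h/2$. Hence $D(\varepsilon,\eta)\ge\min(h/2,T_h/(2\eta))$. Taking $h=8d$ in Thm. 2(a), we see that a loss of $R^2T_{8d}/(8d)$ is unavoidable in the worst case when $\varepsilon\le1/4$ and $d$ is large. The spectral term in Cor. 1 therefore has the right form.

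### 4.2 Indefinite QPs

Thm. 1 discards the positive eigenvalues of $Q$. The next result uses them: its sum runs over the *signed* eigenvalues of $-Q$.

**Theorem 3** *There is a universal constant $\mathcal C$ with the following property. Let $\varepsilon\in(0,1]$ and $d\ge\mathcal C\varepsilon^{-2}\ln(16m/\delta)$, let $P$ be Gaussian, and put*

$$S=\Big(\sum_{j>d/20}\lambda_j\Big)_+\le(-\operatorname{tr}Q)_+.$$

*Under Assumptions 1–2, with probability at least $1-\delta$,*

$$v(\mathsf P)\le v(\mathsf{RP}_\varepsilon)+12R^2S/d.$$

*If Assumption 3 also holds and $\varepsilon\le r/R$, then with probability at least $1-\delta$,*

$$v(\mathsf P)\le v(\mathsf{RP})+\varepsilon R\Gamma/r+12R^2S/d.$$

*Proof* If $S>0$, all eigenvalues omitted from the sum are positive. This gives $S\le(-\operatorname{tr}Q)_+$.

By Prop. 1, it suffices to find an $(\varepsilon,12S/d)$-substitute for a fixed $y\ne0$. We may assume $d<n$, since otherwise $L=\mathbb R^n$ almost surely. We start from a noisy copy of $y$ and take two more steps inside $L$. The first pays for the fluctuations of the quadratic form that scale with its Frobenius norm. The second pays for those due to large positive eigenvalues.

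Put $\ell=\ln(16m/\delta)$, $J=\lceil10^4\ell\rceil$ and $h=\lfloor d/20\rfloor$. For $\mathcal C$ large, $h\ge3J$. Let $U$ be spanned by orthonormal eigenvectors of $-Q$ for $\lambda_1,\dots,\lambda_{\min(2h,k)}$, and let $B$ be the restriction of $Q$ to $U^\perp$. Write

$$F=\|B\|_F,\qquad\nu_+=(\lambda_{\max}(B))_+,\qquad\nu_-=(-\lambda_{\min}(B))_+,\qquad\nu=\nu_++\nu_-.$$

We have

$$\operatorname{tr}B-h\nu_-\ge-S.\tag{9}$$

Indeed, if $\nu_-=0$ then $B\succeq0$. Otherwise $\nu_-=\lambda_{2h+1}$ and $\sum_{j>h}\lambda_j\ge h\nu_--\operatorname{tr}B$.

For a symmetric matrix $M$, the standard tail bound for Gaussian quadratic forms is

$$\operatorname{Prob}\big[g^\top Mg<\operatorname{tr}M-2\|M\|_F\sqrt\ell-2\|M\|_{\rm op}\ell\big]\le e^{-\ell}.\tag{10}$$

It follows by Chernoff's method from $\ln\mathbb Ee^{a(\gamma^2-1)}\le a^2/(1-2|a|)$ for $|a|<1/2$. Consequently, if $g'$ is standard Gaussian on a subspace of $U^\perp$ of codimension at most 2, then except with probability $e^{-\ell}$,

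$$g'^\top Bg'\ge Z:=\operatorname{tr}B-2F\sqrt\ell-4\nu\ell.\tag{11}$$

We apply Lemma 5 to three disjoint blocks of rows of $\sqrt dP$, of sizes $\lceil d/2\rceil+2h+1$, $J+2h$ and $J+2h$. For $\mathcal C$ large, these sizes sum to at most $d$. Each one-sided random estimate below fails with probability at most $e^{-\ell}$.

*Step 1.* Let $V_1=U^\perp\cap\{y,\nabla f(y)\}^\perp$. Use the first block with $W=\mathbb Ry+V_1$, $q=y/\|y\|$ and $\lceil d/2\rceil$ degrees of freedom. After scaling we obtain

$$x_1=y+\alpha g_1\in L,\qquad\alpha=\|y\|/\chi_1,$$

where $g_1$ is standard Gaussian on $V_1$ and independent of $\alpha$. By Eq. (11), $f(x_1)-f(y)\ge\alpha^2Z$.

Let $p_1$ be the projection of $\nabla f(x_1)$ onto $U^\perp$. Given $\alpha$, the vector $p_1/(2\alpha)$ is a constant plus $Bg_1$. Its norm is a $\nu$-Lipschitz function of $g_1$ with second moment at least $F^2-2\nu^2$. By the variance bound, the mean of this norm is at least $F-2\nu$. Concentration then gives

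$$\|p_1\|\ge2\alpha(F-4\nu\sqrt\ell).$$

*Step 2.* Conditionally on the first block, use the second with $W=U^\perp$ and $q=p_1/\|p_1\|$ (any unit vector of $U^\perp$ if $p_1=0$). Put $x_2=x_1+\alpha(\chi_2q+g_2)$. Using $q^\top Bg_2\ge-\nu\sqrt{2\ell}$ and Eq. (11), we get

$$\begin{aligned}f(x_2)-f(x_1)&=\alpha\chi_2\|p_1\|+\alpha^2\big(\chi_2^2q^\top Bq+2\chi_2q^\top Bg_2+g_2^\top Bg_2\big)\\&\ge\alpha^2\big(2\chi_2F-11\chi_2\nu\sqrt\ell-\chi_2^2\nu_-+Z\big).\end{aligned}$$

*Step 3.* Use the third block with $W=U^\perp$ and a unit eigenvector $q'$ for $\lambda_{\max}(B)\ge\nu_+-\nu_-$. Put $x_3=x_2\pm\alpha(\chi_3q'+g_3)$, with the sign that makes the first-order change in $f$ nonnegative. Since $q'^\top Bg_3=0$, Eq. (11) gives

$$f(x_3)-f(x_2)\ge\alpha^2\big(\chi_3^2(\nu_+-\nu_-)+Z\big).$$

By Eq. (10) with $M=\pm I$, we also have $\chi_1^2\ge d/4$ and $J/4\le\chi_2^2,\chi_3^2\le4J$. Adding the three steps yields

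$$\frac{f(x_3)-f(y)}{\alpha^2}\ge3\operatorname{tr}B+(\sqrt J-6\sqrt\ell)F-(12\ell+22\sqrt{J\ell})\nu+\frac J4\nu_+-8J\nu_-.$$

As $J\ge10^4\ell$, the coefficient of $F$ is positive and $12\ell+22\sqrt{J\ell}\le J/4$. The right hand side is therefore at least $3\operatorname{tr}B-9J\nu_-$. By $h\ge3J$ and Eq. (9), this is at least $-3S$. Since $\alpha^2\le4\|y\|^2/d$, we obtain $f(x_3)\ge f(y)-12S\|y\|^2/d$.

For the constraints, $|A_ig_j|\le\sqrt{2\ell}$ for all $i\le m$ and $j\le3$, except with probability $6me^{-\ell}$. Hence, for $\mathcal C$ large,

$$|A_i(x_3-y)|\le\frac{2\|y\|}{\sqrt d}\big(4\sqrt J+3\sqrt{2\ell}\big)\le\varepsilon\|y\|.$$

We used ten other one-sided estimates, so the total failure probability is at most $(6m+10)e^{-\ell}\le\delta$. $\square$

### 4.3 Critique of the earlier error bounds

For $\mathcal C\ge12$, the error in the first bound of Thm. 3 is at most $R^2\varepsilon^2\|Q\|_*/\ln(16m/\delta)$. It is thus never larger than the second-order term of Eq. (4) alone. It can exceed the error in Eq. (2) only if $-\operatorname{tr}Q>\varepsilon d\|Q\|_F/4$. In that range Eq. (2) can fail, even under the assumptions of [5].

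To see this, take $Q=-I$ and $c=2e_1$. Let the feasible set be the cube with centre $e_1$ and half-side $1/\sqrt n$, where $n\ge16$. Then $m=2n$, $v(\mathsf P)=1$, and the cube lies in the ball of radius $R=2$ about the origin.

For $\varepsilon=1/8$, every feasible point of $\mathsf{RP}_\varepsilon$ satisfies $1/2\le e_1^\top x\le3/2$. By Markov's inequality, $\|\Pi_Le_1\|^2\le10d/n$ with probability at least $9/10$. In that event all such points have $\|x\|^2\ge n/(40d)$, so

$$v(\mathsf{RP}_\varepsilon)\le3-\frac n{40d}.$$

With $\delta=1/2$ and $d=O(\ln n)$, Eq. (2) asserts that $v(\mathsf{RP}_\varepsilon)\ge\frac12-\frac32\sqrt n$ with probability at least $1/2$. This is a contradiction for large $n$. The gap is in [5, Eq. (16)], where a factor $\sqrt{\operatorname{rank}Q}$ is missing.

It also matters that our $R$ bounds only two points; bounds in terms of $\|x^*\|$ appear already in [5, Sect. 4.2] and [7]. Suppose instead that the whole polytope lies in a ball of radius $R$, and put $M(u)=\max_iA_iu$. The points $x_0+ru/M(u)$ and $x_0-ru/M(-u)$ are feasible, so their distance is at most $2R$. This implies $M(u)+M(-u)\ge2r\|u\|/R$. Taking $u=g$ and expectations gives

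$$2\ln m\ge(n-1)r^2/R^2.$$

The conditions $\varepsilon<r/R$ and $d=\Omega(\varepsilon^{-2}\ln m)$ of [5, Cor. 1] therefore force $d=\Omega(n)$. Assumptions 2–3 impose no such relation between $R/r$ and $n$.

## 5 Conclusion

The dimension that a Gaussian RP needs in Eq. (7) is the sum of three costs: one for reaching the optimum, one for the inequalities, and one for the negative curvature. In the parameter range of Thm. 2, this sum is asymptotically the exact worst-case threshold for all data-independent projections, as the dimension grows and $\varepsilon$ or $r/R$ tends to zero. The extremal instances are convex QPs over unbounded polyhedra built from a regular simplex.

For indefinite objectives, Thm. 3 shows that positive curvature offsets negative curvature through the trace. We have not determined the exact threshold for a prescribed indefinite spectrum.
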